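\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Pb}{\bar{\Phi}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf A Sharp Sparsity Threshold for Vecchia Approximation of Multivariate Normal Probabilities on Compact Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

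\begin{document}
\maketitle

\begin{abstract}
A Vecchia approximation with conditioning sets of size $m$ reduces the cost of one Monte Carlo sample for an $n$-dimensional multivariate normal probability to $\order(nm)$, which is linear if $m$ can be held fixed. We determine how fast $m$ must grow when the covariance comes from a sample-continuous Gaussian process with positive variance on a fixed compact domain, plus a fixed positive nugget. The absolute error can be made to vanish uniformly over all hyperrectangles if and only if $m/\sqrt{\log n}\to\infty$. This threshold is the same for every such process, every set of locations, and every ordering of the variables. It is attained by conditioning sets derived from generic chaining. Nearest neighbors do not attain it: for positive stationary H\"older kernels on a grid, they fail in every ordering when $m=o(\log n/\log\log n)$. For H\"older kernels on a cube, we also show that a small relative error for all probabilities above $e^{-L}$ is possible with $m$ polynomial in $L\log n$, and that $m$ must be nearly linear in $L\log n$ when $L$ lies between $\log\log n$ and a small power of $n$. Under constant correlation $1/2$, the largest value that any conditioning sets give for the orthant probability $1/(n+1)$ is of order $n^{-1-2/m}(\log n)^{1/m}$.
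\end{abstract}

\section{Introduction}\label{sec:intro}

Many calculations for Gaussian processes (GPs) lead to a multivariate normal (MVN) probability, that is, to the mass that a normal distribution assigns to a hyperrectangle. Examples are excursion sets \citep{bolin}, probit models \citep{durante}, and likelihoods of censored measurements. The standard estimators are separation of variables \citep[SOV;][]{genz} and minimax exponential tilting \citep[MET;][]{botev}. Both draw the $n$ variables one at a time, usually in an order chosen from the integration limits \citep{gibson}, and both cost $\order(n^2)$ per Monte Carlo (MC) sample.

\citet{cao} lowered this cost to $\order(nm)$ by applying MET to a Vecchia approximation \citep{vecchia}, in which each variable is conditioned on only $m$ earlier ones. Their method, VMET, has linear cost provided that $m$ is regarded as fixed. Their bias bound decays exponentially in the number of nonzeros and draws on the theory of the screening effect in \citet{schafer}. That theory gives a Kullback--Leibler (KL) error of $\varepsilon$ with $m=\order(\log^d(n/\varepsilon))$ in $d$ dimensions; see also \citet{kang}. It requires a noise-free Green's function of an elliptic operator of integer order, boundary conditioning, homogeneous locations, and a coarse-to-fine ordering. In contrast, the spatial examples of \citet{cao} have a nugget, which is known to weaken screening \citep{katzguin}, and their variable reordering is driven by the integration limits. It is therefore unclear how large $m$ has to be in the setting where VMET is used.

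We answer this question for sample-continuous GPs with positive variance on a fixed compact domain, with a fixed positive nugget. The absolute error can be made to vanish uniformly over all hyperrectangles if and only if
\[
m/\sqrt{\log n}\to\infty .
\]
The lower bound holds for all orderings and all conditioning sets, even if they are adapted to the integration limits. The upper bound holds for any prescribed ordering, and so it is compatible with variable reordering. It needs no screening effect, stationarity, rate of smoothness, or regularity of the locations. The required growth of $m$ does not depend on the dimension of the domain. Without a nugget, the same construction reaches any fixed accuracy with bounded $m$.

We complement this threshold in three ways. First, for positive stationary H\"older kernels on a grid, nearest-neighbor conditioning needs $m$ of order at least $\log n/\log\log n$ in every ordering, which is almost the square of the optimum. Second, the threshold is caused by Vecchia's conditional variances, and resetting most of them to the nugget restores a bounded $m$. Third, we consider relative errors. For H\"older kernels we give upper and lower bounds on $m$ that agree up to the exponent, and for the constant-correlation stress test of \citet{cao} we find the best attainable value up to an absolute constant factor.

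Earlier guarantees concern other measures of error. Besides the KL bounds above, \citet{zhu} bounded Wasserstein distances under decay conditions on the covariance, and \citet{szabo} studied Vecchia GPs with conditioning sets of fixed size as priors in nonparametric regression. \citet{stein14} gave KL limitations of low-rank approximations. We are not aware of earlier lower bounds for Vecchia approximations of MVN probabilities. Our construction borrows nested partitions from the multi-resolution approximation \citep{mra}, the use of distant conditioning points from \citet{scw}, and the choice of partitions from the majorizing-measure theorem \citep{tal87,tal14}. Passing from a coupling to probabilities by anti-concentration is standard \citep[e.g.,][]{cck}.

Section~\ref{sec:view} fixes the notation and assumptions. Section~\ref{sec:abs} establishes the threshold and treats nearest neighbors and modified variances. Section~\ref{sec:rel} is devoted to relative errors, and Section~\ref{sec:concl} lists open questions. The proofs are collected in the appendix.

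\section{A Sequential View of the Vecchia Approximation}\label{sec:view}

Write $\Phi_n(\ba,\bb;\bS)=\Pr(\ba\le\bx\le\bb)$ for $\bx\sim\normal(\mathbf 0,\bS)$, where the limits may be infinite. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pb=1-\Phi$.

A \emph{Vecchia approximation of size $m$} consists of an ordering of the variables and of conditioning sets $c(i)\subset\{1,\dots,i-1\}$ with $|c(i)|\le m$. We always label the variables by their position in the ordering. The sets are arbitrary, and they may have fewer than $m$ elements. Define $\bw_i$ and $l_i$ by
\[
\E[x_i\mid \bx_{c(i)}]=\bw_i^\top\bx_{c(i)},\qquad l_i^2=\Var[x_i\mid\bx_{c(i)}].
\]
The approximation is the distribution $\normal(\mathbf 0,\bS_V)$ of the vector $\tilde\bx$ generated by
\begin{equation}\label{eq:vecchia}
\tilde x_i=\mu_i+l_i\xi_i,\qquad \mu_i=\bw_i^\top\tilde\bx_{c(i)},
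\end{equation}
with independent standard normal $\xi_i$. VMET is an unbiased estimator of $\Phi_n(\ba,\bb;\bS_V)$, so its worst absolute bias is
\[
\err=\sup_{\ba,\bb}\,\bigl|\Phi_n(\ba,\bb;\bS)-\Phi_n(\ba,\bb;\bS_V)\bigr| .
\]

We use two conditions, in which $\|\cdot\|$ is the $L^2$ norm of a random variable.
\begin{description}
\item[(A)] $f$ is a centered GP with continuous sample paths on a compact metric space $T$, and its kernel satisfies $\K(\bs,\bs)>0$ for all $\bs$. For locations $\bs_1,\dots,\bs_n\in T$ and some $\tau\in[0,1]$, we have $\bS_{ij}=\K(\bs_i,\bs_j)+\tau^2 1_{i=j}$. If $\tau=0$, then $\bS$ is assumed nonsingular.
\item[(B)] In addition, $T=[0,1]^d$, the nugget is fixed and positive, and $\|f(\bs)-f(\bt)\|\le C|\bs-\bt|^H$ for some $C$ and some $H\in(0,1]$.
\end{description}
The process $f$ does not change with $n$. The restriction $\tau\le1$ is only a choice of units. Under (A), the standard deviation of $f(\bs)$ has a minimum $\sigma_->0$ and a maximum $\sigma_+<\infty$. Every Mat\'ern kernel on the unit cube with a positive nugget satisfies (B).

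\section{Uniform Accuracy at Minimal Sparsity}\label{sec:abs}

\subsection{A lower bound for all orderings and conditioning sets}

From $m$ noisy values, $f(\bs_i)$ cannot be predicted with a mean squared error of smaller order than $\tau^2/m$. Precisely, every Vecchia approximation of size $m$ has
\begin{equation}\label{eq:lstar}
l_i^2\ \ge\ l_*^2:=\tau^2\Bigl(1+\frac{\sigma_-^2}{m\sigma_+^2+\tau^2}\Bigr).
\end{equation}
Under the true model, these prediction errors are strongly dependent, but \eqref{eq:vecchia} turns them into independent noise. This raises the maximum of $n$ variables by about $(l_*-\tau)\sqrt{2\log n}$. The next result shows that no choice of conditional means can compensate for it.

\begin{proposition}\label{prp:lower}
Assume (A), $\tau>0$, and $m\ge1$. There is a vector $\bb$, depending only on $\K$, $\tau$, $m$ and the locations, such that every Vecchia approximation of size $m$, in any ordering, satisfies
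\[
\Phi_n(-\bm\infty,\bb;\bS)-\Phi_n(-\bm\infty,\bb;\bS_V)\ \ge\ \Phi\Bigl(\frac{(l_*-\tau)\sqrt{2\log n}}{\sigma_+}\Bigr)-\frac12-o(1)
\]
as $n\to\infty$. The $o(1)$ term depends only on $\K$ and $n$.
\end{proposition}

Since $l_*-\tau$ is of order $\tau/m$, the error is at least $1/2-o(1)$ when $m=o(\tau\sqrt{\log n})$. Allowing a few large conditioning sets does not help: if only their average size is at most $m$, the right-hand side with $2m$ in place of $m$ is still a lower bound for $\err$.

\subsection{Conditioning sets from chaining}

The fully independent conditional (FIC) approximation \citep{snelson} conditions all variables on one reference set. Our construction uses a hierarchy of reference sets. Let $\G_{k_0},\dots,\G_{k_1}$ be successively finer partitions of $\{1,\dots,n\}$, and let $G_k(i)$ be the cell of $\G_k$ that contains $i$. Each cell $G$ carries an integer $r(G)\ge1$, which does not decrease from a cell to its subcells.

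\medskip
\noindent\textbf{Algorithm 1} (conditioning sets for a given ordering).
\begin{enumerate}
\item For each cell $G$, let $R(G)$ consist of its first $r(G)$ indices, or of all its indices if it has fewer.
\item Let $B$ be the union of $R(G)$ over $G\in\G_{k_0}$. For $i\in B$, let $c(i)$ consist of all earlier indices in $B$.
\item For $i\notin B$, let $k(i)$ be the largest $k$ with $i\notin R(G_k(i))$, and set $c(i)=R(G_{k(i)}(i))$.
\end{enumerate}

We use about $2^{2^k}$ cells at level $k$, and we take $r(G)$ of order $\tau^2/\delta^2$, where $\delta$ bounds the $L^2$ increments of $f$ within $G$. A larger $r(G)$ could produce negative kriging weights, which may amplify errors from level to level. With our choice, the errors add up along the hierarchy as in generic chaining. For a fixed positive nugget, it suffices to stop when $2^{k_1}$ is of order $\sqrt{\log n}$.

\begin{proposition}\label{prp:upper}
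Assume (A). For every $\varepsilon>0$ there is an $M$, depending only on $\K$ and $\varepsilon$, with the following property. For all $n\ge2$, all locations, all $\tau\in[0,1]$, and every ordering, Algorithm 1 with suitable inputs gives a Vecchia approximation of size at most $M(1+\tau\sqrt{\log n})$ with $\err\le\varepsilon$.
\end{proposition}

Propositions~\ref{prp:lower} and \ref{prp:upper} combine to give our main result.

\begin{proposition}[sharp threshold]\label{prp:main}
Assume (A) with a fixed $\tau>0$. For any sequence of location sets and any sizes $m_n\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $m_n/\sqrt{\log n}\to\infty$;
\item[(ii)] for some orderings, there are Vecchia approximations of size $m_n$ with $\err\to0$;
\item[(iii)] for every sequence of orderings, there are Vecchia approximations of size $m_n$ with $\err\to0$.
\end{enumerate}
\end{proposition}

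Under (B) the partitions are explicit: $\G_k$ can be taken to be the dyadic cubes of side $2^{-\lfloor 2^k/d\rfloor}$. The SOV integrand lies in $[0,1]$, so $\order(\varepsilon^{-2})$ samples give an MC standard deviation below $\varepsilon$. For a fixed absolute accuracy, any MVN probability under (B) can therefore be estimated with $\order(n(\log n)^{3/2})$ operations for the coefficients and $\order(n\sqrt{\log n})$ operations for sampling.

\subsection{Nearest-neighbor conditioning}

\citet{cao} take $c(i)$ to be the $\min(m,i-1)$ nearest earlier locations. With a nugget, each step in \eqref{eq:vecchia} then shrinks the signal by a factor of about $1-1/m$. Most variables are many steps away from the coarse scales, so long-range dependence is lost.

\begin{proposition}\label{prp:nn}
Assume (B), with $\K(\bs,\bs)$ constant and $\K>0$ on $T\times T$, and let the locations form a regular grid in $T$. Use nearest-neighbor conditioning in Euclidean distance, with ties broken arbitrarily. If $1\le m=o(\log n/\log\log n)$, then $\liminf_n\err>0$ for every sequence of orderings.
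\end{proposition}

The failure already occurs among the univariate and bivariate marginals. For example, with $m=\lceil(\log n)^{3/4}\rceil$, nearest neighbors fail in every ordering, while Algorithm 1 succeeds in every ordering.

\subsection{Recovering linear complexity}

The proof of Proposition~\ref{prp:lower} uses only the inequality \eqref{eq:lstar}. The obstruction can be removed by giving up Vecchia's KL-optimal variances, as in the predictive process \citep{banerjee}.

\begin{proposition}\label{prp:reset}
Assume (A) and $\tau>0$. For every $\varepsilon>0$ there is an $M$, depending only on $\K$ and $\varepsilon$, with the following property. For all locations and every ordering, there are conditioning sets of size at most $M$ and a set $B$ with $|B|\le M$ such that $\err\le\varepsilon$ after replacing $l_i$ by $\tau$ in \eqref{eq:vecchia} for all $i\notin B$.
\end{proposition}

The modified distribution has the same sparsity and can be passed to the VMET integrand without further changes.

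\section{Relative Errors for Small Probabilities}\label{sec:rel}

\subsection{H\"older kernels}

An absolute error bound says little about a small probability. For relative errors, the required size is governed by the logarithm of the smallest probability of interest.

\begin{proposition}\label{prp:rel}
Assume (B).
\begin{enumerate}
\item[(a)] Let $\varepsilon\in(0,1)$, $L\ge1$, and $n\ge3$. For all locations and every ordering, there is a Vecchia approximation of size at most $C_\varepsilon(L\log n)^{3+3d/(2H)}$ such that
\[
\Bigl|\frac{\Phi_n(\ba,\bb;\bS_V)}{\Phi_n(\ba,\bb;\bS)}-1\Bigr|\le\varepsilon\qquad\text{whenever }\Phi_n(\ba,\bb;\bS)\ge e^{-L}.
\]
\item[(b)] There is a $\kappa>0$ such that the following holds for large $n$, all locations, and $\log\log n\le L\le n^{H/(4d)}$. Some hyperrectangle has $\Phi_n(\ba,\bb;\bS)\ge e^{-L}$, while $\Phi_n(\ba,\bb;\bS_V)\le\frac12\Phi_n(\ba,\bb;\bS)$ for every Vecchia approximation, in any ordering, of size
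\[
m\le\kappa\,\frac{L\log n}{\log(L\log n)} .
\]
\end{enumerate}
The constants depend on $\K$ and $\tau$, and $C_\varepsilon$ also on $\varepsilon$.
\end{proposition}

Thus a polylogarithmic $m$ can cover all probabilities above $e^{-L}$ exactly when $L$ is polylogarithmic in $n$. This includes Scenario 1 of \citet{cao}, an orthant probability for a Mat\'ern kernel with a nugget. There all correlations exceed a positive constant, so Slepian's inequality bounds the probability from below by a fixed power of $1/n$.

\subsection{The stress test under constant correlation}

\citet{cao} tested VMET on the correlation matrix whose off-diagonal entries equal $1/2$, for which $\Phi_n(-\bm\infty,\mathbf 0;\bS)=1/(n+1)$. Here the best possible performance can be determined. We write $\asymp$ for equality up to absolute constant factors.

\begin{proposition}\label{prp:const}
Under constant correlation $1/2$, uniformly in $1\le m<n$,
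\[
\max\ \Phi_n(-\bm\infty,\mathbf 0;\bS_V)\ \asymp\ n^{-1-2/m}(\log n)^{1/m},
\]
where the maximum is over all Vecchia approximations of size $m$. The FIC sets $c(i)=\{1,\dots,\min(m,i-1)\}$ attain this order.
\end{proposition}

The truth can therefore be matched within a constant factor if and only if $m$ is at least of order $\log n$. Under constant correlation, the KL divergence depends on the conditioning sets only through their sizes, but the probability does not. For $m=1$, the FIC sets give a value of order $n^{-3}\log n$, whereas $c(i)=\{i-1\}$ gives at most $(5/6)^{n/2}$.

\section{Conclusions}\label{sec:concl}

For a continuous GP with positive variance and a fixed nugget on a compact domain, a Vecchia approximation can be uniformly accurate for MVN probabilities exactly when its size grows faster than $\sqrt{\log n}$. Neither the kernel nor the ordering changes this threshold, but the choice of conditioning sets matters. The growth is slow enough to be consistent with the experiments of \citet{cao}: for unit variance, $\tau^2=0.03$, $n=6{,}400$, and $m=30$, the leading term in Proposition~\ref{prp:lower} is about $0.005$.

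Our results concern the bias, and they say nothing about acceptance rates or about the relative MC variance for small probabilities. The exponents in the two parts of Proposition~\ref{prp:rel} do not match. We also have no upper bound to accompany Proposition~\ref{prp:nn}. Finally, the proof of Proposition~\ref{prp:upper} relies on compactness, and the threshold for growing domains remains to be found.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $f_i=f(\bs_i)$ and $x_i=f_i+\tau z_i$, where the $z_i$ are standard normal, independent of each other and of $f$. The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\K$ under (A), and also on $\tau$ under (B). Vector norms carry a subscript. We use the following known facts.

\begin{description}
\item[(F1)] A centered Gaussian vector of length $N$ with variances at most $v$ satisfies $\E\max_i|\zeta_i|\le\sqrt{2v\log(2N)}$. For $t>0$, it also satisfies $\Pr(\max_i|\zeta_i|>\E\max_i|\zeta_i|+t)\le e^{-t^2/(2v)}$ \citep[Thm.~2.1.1]{adler}.
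\item[(F2)] For a finite centered Gaussian family $(f_i)_{i\in I}$, there are successively finer partitions $\G_0,\G_1,\dots$ of $I$ with $|\G_k|\le2^{2^k}$ and
\[
\max_i\sum_{k\ge0}2^{k/2}\Delta(G_k(i))\le C_0\,\E\max_i f_i .
\]
Here $\Delta(G)=\max_{i,j\in G}\|f_i-f_j\|$ and $C_0$ is universal \citep[Thm.~2.4.1]{tal14}.
\item[(F3)] For $u\ge0$, the ratio $\phi(u)/\Pb(u)$ is increasing and lies in $[u,u+1]$, and $\Pb(u)\asymp e^{-u^2/2}/(1+u)$.
\end{description}

Under (A), the kernel is continuous and $\E\sup|f|<\infty$. By uniform continuity of the paths and dominated convergence, for each $\eta>0$ there is a partition $T_1,\dots,T_J$ of $T$, depending only on $\K$ and $\eta$, such that
\begin{equation}\label{eq:osc}
\E\sup_{\bs,\bt\in T_j}|f(\bs)-f(\bt)|\le\eta\qquad\text{for all }j.
\end{equation}

The kriging weights $\bw_i$ attain the minimum in
\begin{equation}\label{eq:Q}
l_i^2-\tau^2=\Var\bigl(f_i-\bw_i^\top\bx_{c(i)}\bigr)=\min_{\bw}\Bigl\{\|f_i-\bw^\top\bbf_{c(i)}\|^2+\tau^2\|\bw\|_2^2\Bigr\}.
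\end{equation}
The normal equations are
\begin{equation}\label{eq:normal}
\tau^2w_{ij}=\Cov\bigl(f_j,\ f_i-\bw_i^\top\bbf_{c(i)}\bigr),\qquad j\in c(i).
\end{equation}
If $|c(i)|=r\ge1$ and $\Delta(\{i\}\cup c(i))\le\delta$, then taking equal weights $1/r$ in \eqref{eq:Q} gives
\begin{equation}\label{eq:equal}
l_i^2-\tau^2\le\delta^2+\tau^2/r .
\end{equation}
In the other direction, put $y=\|\bw\|_1$. If $|c(i)|\le m$, the expression in braces in \eqref{eq:Q} is at least $(\sigma_--\sigma_+y)_+^2+\tau^2y^2/m$. Minimizing over $y\ge0$ proves \eqref{eq:lstar}.

\begin{lemma}\label{lem:surv}
In \eqref{eq:vecchia}, fix indices $i_1<\dots<i_N$ and $b\in\mathbb R$. Let $S_0=1$ and $S_k=\Pr(\tilde x_{i_1}\le b,\dots,\tilde x_{i_k}\le b)$. If $\Pr\{(b-\mu_{i_k})/l_{i_k}>u\}\le q$, then
\[
S_k-q\le\Phi(u)(S_{k-1}-q).
\]
\end{lemma}

\begin{proof}
Consider the event that the first $k-1$ constraints hold and $(b-\mu_{i_k})/l_{i_k}\le u$. It has probability at least $S_{k-1}-q$ and is independent of $\xi_{i_k}$. On this event, $\xi_{i_k}>u$ implies $\tilde x_{i_k}>b$. Hence $S_k\le S_{k-1}-\Pb(u)(S_{k-1}-q)$.
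\end{proof}

\subsection{Proof of Proposition~\ref{prp:lower}}

Fix $\eta>0$. One of the sets in \eqref{eq:osc} contains $N\ge n/J$ locations, and we let $I$ be the set of their indices. Define $u$ by $\Pb(u)=(\log N)/N$. By (F3), $u=\sqrt{2\log n}+o(1)$. Set $b_i=l_*u$ for $i\in I$ and $b_i=\infty$ otherwise.

Take any Vecchia approximation of size $m$. For $i\in I$, the inequality $(b_i-\mu_i)/l_i>u$ implies $\mu_i<0$, by \eqref{eq:lstar}. This has probability at most $1/2$ because $\mu_i$ is a centered normal variable. Applying Lemma~\ref{lem:surv} $N$ times gives
\[
\Phi_n(-\bm\infty,\bb;\bS_V)\le\tfrac12+\Phi(u)^N\le\tfrac12+\tfrac1N .
\]

For the true distribution, fix $i_0\in I$. By \eqref{eq:osc} and Markov's inequality, $\max_{i\in I} f_i\le f_{i_0}+\sqrt\eta$ with probability at least $1-\sqrt\eta$. By (F3),
\[
\Pr\bigl(\max_{i\in I} z_i>u+\sqrt\eta\bigr)\le(\log N)e^{-u\sqrt\eta}=o(1).
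\]
Since $0\le l_*-\tau\le1$, we obtain
\begin{align*}
\Phi_n(-\bm\infty,\bb;\bS)&\ge\Pr\bigl\{f_{i_0}\le(l_*-\tau)u-2\sqrt\eta\bigr\}-\sqrt\eta-o(1)\\
&\ge\Phi\bigl((l_*-\tau)\sqrt{2\log n}/\sigma_+\bigr)-C\sqrt\eta-o(1).
\end{align*}
The $o(1)$ terms depend only on $\K$, $\eta$ and $n$. Letting $\eta$ decrease to zero slowly enough with $n$ completes the proof.

If only the average size is at most $m$, then at least half of the indices have $|c(i)|\le2m$, and we choose $I$ among those. \qed

\subsection{Proofs of Propositions~\ref{prp:upper}, \ref{prp:main} and \ref{prp:reset}}

The first lemma shows that the kriging step barely amplifies errors when the conditioning set is not too large.

\begin{lemma}\label{lem:weights}
Assume (A). Let $\Delta(\{i\}\cup c(i))\le\delta$, where $0<\delta\le\sigma_-/14$, and let $|c(i)|=r=\max\{1,\lceil\tau^2/(16\delta^2)\rceil\}$. Then
\[
l_i^2-\tau^2\le17\delta^2,\qquad \|\bw_i\|_1\le1+7\delta/\sigma_- .
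\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:equal}. If $c(i)=\{j\}$, then $|w_{ij}|\le\|f_i\|/\|f_j\|\le1+\delta/\sigma_-$.

Now let $r\ge2$, so that $\delta^2\le\tau^2/(8r)$. Put $e=f_i-\bw_i^\top\bbf_{c(i)}$ and $s=\sum_jw_{ij}$. By \eqref{eq:Q} and \eqref{eq:equal},
\[
\|e\|^2+\tau^2\|\bw_i\|_2^2\le 9\tau^2/(8r).
\]
In particular, $\|\bw_i\|_1\le2$. The identity $(1-s)f_i=e-\sum_jw_{ij}(f_i-f_j)$ gives
\[
|1-s|\,\sigma_-\le\sqrt{17}\,\delta+2\delta\le7\delta .
\]
Thus $s\ge1/2$, and some weight is at least $1/(2r)$. By \eqref{eq:normal}, any two weights differ by at most $\delta\|e\|/\tau^2\le3/(8r)$. All weights are therefore positive, and $\|\bw_i\|_1=s\le1+7\delta/\sigma_-$.
\end{proof}

\begin{lemma}\label{lem:anti}
Assume (A). If $\tilde\bx$ is any random vector on the same probability space as $\bx$, then for all $\ba$, $\bb$ and $t>0$,
\[
\bigl|\Pr(\ba\le\bx\le\bb)-\Pr(\ba\le\tilde\bx\le\bb)\bigr|\le Ct+\Pr(\|\tilde\bx-\bx\|_\infty>t).
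\]
\end{lemma}

\begin{proof}
Suppose that $\|\tilde\bx-\bx\|_\infty\le t$ and that exactly one of the two vectors lies in the hyperrectangle. Then $\max_i(x_i-b_i)$ or $\max_i(a_i-x_i)$ lies in $[-t,t]$. By symmetry, it suffices to bound the probability of the first event by $Ct$.

By compactness, $T$ is covered by finitely many sets $U$, depending only on $\K$, each with a point $\bt$ such that $Z=f(\bt)/\|f(\bt)\|$ satisfies $\Cov(f(\bs),Z)\ge\sigma_-/2$ for $\bs\in U$. Condition on $\bx-\E[\bx\mid Z]$, which is independent of $Z$. The maximum of $x_i-b_i$ over the indices with $\bs_i\in U$ and $b_i<\infty$ is then an increasing function of $Z$ with slope at least $\sigma_-/2$. It lies in $[-t,t]$ with probability at most $4t/\sigma_-$. Summing over the sets $U$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:upper}]
Let $\eta\in(0,1)$ be small, and put $\lambda=\sqrt{\log n}$.

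\emph{Step 1: partitions.} Apply (F2) separately to the locations in each set $T_j$ from \eqref{eq:osc}, and merge the resulting partitions. Choose $k_0$ with $2^{2^{k_0}}\ge J$ and $2^{-k_0/2}\le\eta$. For $k\ge k_0$, all $i$, and all $G\in\G_k$, we then have
\begin{equation}\label{eq:part}
|\G_k|\le2^{2^{k+1}},\qquad \sum_{k'\ge k_0}2^{k'/2}\Delta(G_{k'}(i))\le C\eta,\qquad \E\max_{j,j'\in G}|f_j-f_{j'}|\le\eta .
\end{equation}
Only these properties are used below, and $\Delta$ may be replaced by any upper bound that does not increase along the hierarchy. Under (B), the dyadic cubes described after Proposition~\ref{prp:main} satisfy \eqref{eq:part} for large $k_0$.

Let $k_1$ be the least integer with $k_1\ge k_0$ and $2^{k_1}\ge\lambda^2/(1+\tau\lambda)$. We regard cells at different levels as distinct. For $G\in\G_k$ with $k_0\le k\le k_1$, set
\[
\delta(G)=\Delta(G)+2^{-k}+\eta2^{-k_1/2},\qquad r(G)=\max\bigl\{1,\lceil\tau^2/(16\delta(G)^2)\rceil\bigr\}.
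\]
Then $r$ does not decrease from a cell to its subcells, $r(G)\le4^k$, and
\begin{equation}\label{eq:sum}
\sum_{k=k_0}^{k_1}2^{k/2}\delta(G_k(i))\le C\eta\qquad\text{for all }i.
\end{equation}
We take $\eta$ so small that $\delta(G)\le\sigma_-/14$ for all cells. Moreover,
\[
|B|\le2^{2^{k_0+1}}4^{k_0},\qquad r(G)\le1+\frac{\tau^22^{k_1}}{16\eta^2}\le1+\frac{2^{k_0}+2\tau\lambda}{16\eta^2}.
\]
So the approximation has size at most $M(1+\tau\lambda)$, where $M$ depends only on $\K$ and $\eta$.

Say that $i\notin B$ is \emph{assigned} to the cell $G_{k(i)}(i)$. In that case $c(i)$ has exactly $r(G_{k(i)}(i))$ elements, all earlier than $i$, and Lemma~\ref{lem:weights} applies. By the monotonicity of $r$, an index in $R(G_k(j))$ also lies in $R(G_{k+1}(j))$ if it lies in $G_{k+1}(j)$. Consequently, every $j\in c(i)$ satisfies
\begin{equation}\label{eq:parent}
j\in B\ \text{ or }\ k(j)<k(i),\qquad\text{and}\qquad G_k(j)=G_k(i)\ \text{ for }k\le k(i).
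\end{equation}

\emph{Step 2: coupling.} Each index in $B$ is conditioned on all earlier indices in $B$, so the Vecchia distribution of these variables is exact. We can therefore realize \eqref{eq:vecchia} by setting $\tilde\bx_B=\bx_B$ and $\xi_i=z_i$ for $i\notin B$. The differences $D_i=\tilde x_i-x_i$ vanish on $B$. For $i\notin B$, they satisfy
\begin{equation}\label{eq:rec}
D_i=\bw_i^\top\mathbf D_{c(i)}+\zeta_i,\qquad \zeta_i=-g_i+(l_i-\tau)z_i,\qquad g_i=f_i-\E[f_i\mid\bx_{c(i)}].
\end{equation}
If $i$ is assigned to $G$, then Lemma~\ref{lem:weights} gives
\[
\Var(\zeta_i)=(l_i^2-\tau^2)+(l_i-\tau)^2\le34\,\delta(G)^2 .
\]
Let $Z_G$ be the maximum of $|\zeta_i|$ over the indices assigned to $G$, or zero if there are none. Induction on $k(i)$, using \eqref{eq:parent}, \eqref{eq:rec} and Lemma~\ref{lem:weights}, yields
\begin{equation}\label{eq:chain}
|D_i|\le\prod_{k=k_0}^{k(i)}\Bigl(1+\frac{7\delta(G_k(i))}{\sigma_-}\Bigr)\ \sum_{k=k_0}^{k(i)}Z_{G_k(i)}\le C\sum_{k=k_0}^{k_1}Z_{G_k(i)} .
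\end{equation}
The product is bounded because of \eqref{eq:sum}.

\emph{Step 3: expected maxima.} Let $G\in\G_k$ with $k<k_1$. An index $i$ assigned to $G$ lies in $R(G_{k+1}(i))$, so there are at most $2^{2^{k+2}}4^{k+1}$ such indices. By (F1),
\[
\E Z_G\le C2^{k/2}\delta(G).
\]

Now let $G\in\G_{k_1}$, and fix an index $i_0$ assigned to $G$. In what follows, maxima are over the indices assigned to $G$. They all have the conditioning set $R(G)$, so Jensen's inequality and \eqref{eq:part} give
\begin{equation}\label{eq:g}
\E\max_i|g_i|\le\E|g_{i_0}|+2\,\E\max_i|f_i-f_{i_0}|\le C\eta .
\end{equation}
By \eqref{eq:sum}, $\delta(G)^2\le C\eta^22^{-k_1}$. Hence $y=\lambda(l_i-\tau)\ge0$ satisfies
\[
y(y+2\tau\lambda)=\lambda^2(l_i^2-\tau^2)\le C\eta^2\lambda^22^{-k_1}\le C\eta^2(1+\tau\lambda).
\]
Treating $\tau\lambda\le1$ and $\tau\lambda>1$ separately shows that $y\le C\eta$. Since $\E\max_{i\le n}|z_i|\le2\lambda$, we conclude that $\E Z_G\le C\eta$.

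\emph{Step 4: concentration.} By (F1), each $G\in\G_k$ satisfies
\[
\Pr\bigl\{Z_G>\E Z_G+15\cdot2^{k/2}\delta(G)\bigr\}\le e^{-3\cdot2^k}.
\]
The probability that this happens for some cell is at most
\[
\sum_{k\ge k_0}2^{2^{k+1}}e^{-3\cdot2^k}\le\sum_{k\ge k_0}2^{-k}\le2\eta^2 .
\]
Outside this event, Step 3, \eqref{eq:sum} and \eqref{eq:chain} give $\|\tilde\bx-\bx\|_\infty\le C\eta$. Lemma~\ref{lem:anti} now shows that $\err\le C\eta$, and we choose $\eta$ so that this is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:main}]
Proposition~\ref{prp:upper} shows that (i) implies (iii), and (iii) clearly implies (ii). If (i) fails, then $m_n/\sqrt{\log n}$ is bounded along a subsequence. Since $l_*-\tau\ge\kappa\tau/m_n$, Proposition~\ref{prp:lower} keeps $\err$ away from zero along it, so (ii) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:reset}]
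Repeat the proof of Proposition~\ref{prp:upper} with $k_1=k_0$. All conditioning sets then lie in $B$, whose size is bounded in terms of $\K$ and $\eta$. After replacing $l_i$ by $\tau$, we have $D_i=\zeta_i=-g_i$ for $i\notin B$. The bound \eqref{eq:g} and Step 4 apply unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:nn}}

Write $\sigma^2=\K(\bs,\bs)$, and suppose that $\err\to0$ along a subsequence. The variances are determined by univariate probabilities, and a correlation $\rho$ is determined by the bivariate orthant probability $\frac14+\frac{\arcsin\rho}{2\pi}$. Hence $\max_{i,j}|(\bS_V-\bS)_{ij}|\to0$. In particular, the variances of the $\tilde x_i$ are bounded, and $\bar x=n^{-1}\sum_i\tilde x_i$ has variance at least $\min\K-o(1)$, where $\min\K>0$. We derive a contradiction by showing that $\Var(\bar x)\to0$.

\emph{Weights.} Let $\delta^2=\sigma^2\tau^2/\{4m(\sigma^2+\tau^2)\}$. Call $i$ \emph{regular} if $|c(i)|=m$ and $\Delta(\{i\}\cup c(i))\le\delta$. By (B), we can cut $T$ into at most $Cm^{d/(2H)}$ cubes so small that all but the first $m$ indices in each cube are regular. So at most $Cm^{1+d/(2H)}$ indices are irregular.

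Let $i$ be regular, and put $s=\sum_jw_{ij}$. By \eqref{eq:Q} and \eqref{eq:equal}, $\|\bw_i\|_1\le2$. All covariances of $f$ on $\{i\}\cup c(i)$ lie in $[\sigma^2-\delta^2/2,\sigma^2]$, so \eqref{eq:normal} reads
\[
\tau^2w_{ij}=\sigma^2(1-s)+\theta_j,\qquad|\theta_j|\le2\delta^2 .
\]
Summing over $j$ gives $(1-s)(m\sigma^2+\tau^2)=\tau^2-\sum_j\theta_j\in[\tau^2/2,3\tau^2/2]$. It follows that $\sigma^2(1-s)\ge2\delta^2$, and therefore
\[
0\le w_{ij}\le C/m,\qquad s\le1-\kappa/m .
\]

\emph{Counting.} Each index $j$ belongs to at most $Cm\log n$ conditioning sets. To see this, cover the annulus $\rho\le|\bs-\bs_j|<2\rho$ by $C$ sets of diameter less than $\rho$. Each of them contains at most $m$ locations $\bs_i$ with $j\in c(i)$. Otherwise, the last of these would have $m$ earlier locations strictly closer than $\bs_j$. On a grid, $\order(\log n)$ dyadic annuli contain all locations other than $\bs_j$.

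\emph{Variance of the average.} Let $\bA$ have entries $w_{ij}$ in the regular rows and zeros elsewhere. It is nonnegative, with row sums at most $1-\kappa/m$ and column sums at most $C\log n$. We have $\tilde\bx=\bA\tilde\bx+\mathbf y$, where $y_i=l_i\xi_i$ for regular $i$ and $y_i=\tilde x_i$ otherwise. Put
\[
\bpi_t^\top=n^{-1}\mathbf 1^\top\bA^t,\qquad t_0=\Bigl\lfloor\frac{\log n}{2\log(C\log n)}\Bigr\rfloor .
\]
For $t\le t_0$, we have $\|\bpi_t\|_1\le e^{-\kappa t/m}$ and $\|\bpi_t\|_\infty\le(C\log n)^t/n\le n^{-1/2}$, so that $\|\bpi_t\|_2\le n^{-1/4}$. Iterating the recursion gives $\bar x=\sum_{t<t_0}\bpi_t^\top\mathbf y+\bpi_{t_0}^\top\tilde\bx$. We use independence for the regular coordinates of $\mathbf y$ and the triangle inequality for all other terms:
\[
\|\bar x\|\le Ct_0\bigl(n^{-1/4}+m^{1+d/(2H)}n^{-1/2}\bigr)+Ce^{-\kappa t_0/m}.
\]
This tends to zero because $m=o(t_0)$. \qed

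\subsection{Proof of Proposition~\ref{prp:rel}}

Write $P=\Phi_n(\ba,\bb;\bS)$ and $P_V=\Phi_n(\ba,\bb;\bS_V)$.

\emph{Part (a).} Let $\delta\in(0,1)$. Cut $T$ into at most $C\delta^{-d/H}$ cubes on which $\|f(\bs)-f(\bt)\|\le\delta$. Run Algorithm 1 with this single partition and $r=\lceil\delta^{-2}\rceil$. The resulting size is at most $C\delta^{-2-d/H}$. Take $\tilde\bx_B=\bx_B$, so that $\mu_i=\E[f_i\mid\bx_{c(i)}]$ for $i\notin B$. By \eqref{eq:equal}, $\Var(f_i-\mu_i)=l_i^2-\tau^2\le2\delta^2$. Put
\[
L'=L+\log(4/\varepsilon),\qquad t=2\delta\sqrt{L'+\log(2n)} .
\]
Then $0\le l_i-\tau\le t$. By a union bound, the event $F=\{\max_{i\notin B}|f_i-\mu_i|\le t\}$ has probability at least $1-e^{-L'}$.

For $i\notin B$ and $\theta\in[0,1]$, let $p_i(\theta)$ be the mass of $[a_i,b_i]$ under the normal distribution with mean $f_i+\theta(\mu_i-f_i)$ and standard deviation $\tau+\theta(l_i-\tau)$. Put $y_i=-\log p_i$ and $\Lambda=\sum_{i\notin B}y_i$. Let $\chi$ be the indicator that the constraints on $B$ hold. Conditioning on $f$ and $\bx_B$ gives
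\[
P=\E[\chi e^{-\Lambda(0)}],\qquad P_V=\E[\chi e^{-\Lambda(1)}].
\]

We now bound $\Lambda'$ on $F$. The score of the above normal family with respect to $\theta$ has mean zero, and it is bounded by $2t(1+Z^2)/\tau$ in terms of the standardized variable $Z$. For any event $U$, Jensen's inequality gives $\E[Z^2\mid U]\le4\log\{\sqrt2/\Pr(U)\}$. Applying this to the interval or to its complement yields
\[
|p_i'|\le Ct\,v\log(e/v),\qquad v=\min(p_i,1-p_i).
\]
If $p_i\le1/2$, this shows $|y_i'|\le Cty_i$. If $p_i>1/2$, then $v\le y_i$ and $v\log(e/v)\le(v+1/n)\log(en)$. In both cases, $|y_i'|\le Ct(y_i+1/n)\log n$. Summing over $i$,
\[
|\Lambda'|\le\omega(1+\Lambda),\qquad\omega=Ct\log n .
\]
Therefore $|\Lambda(1)-\Lambda(0)|\le(e^\omega-1)\bigl(1+\min\{\Lambda(0),\Lambda(1)\}\bigr)$ on $F$.

Choose $\delta=\kappa_\varepsilon(L\log n)^{-3/2}$, with $\kappa_\varepsilon$ so small that $(e^\omega-1)(1+L')\le\log(1+\varepsilon/2)$. This gives the stated size. On $F$, either both $\Lambda(0)$ and $\Lambda(1)$ exceed $L'$, or $|e^{-\Lambda(1)}-e^{-\Lambda(0)}|\le\frac\varepsilon2e^{-\Lambda(0)}$. Hence
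\[
|P_V-P|\le\tfrac\varepsilon2P+2e^{-L'}\le\varepsilon P\qquad\text{if }P\ge e^{-L}.
\]

\emph{Part (b).} Cut $T$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. One of them contains at least $N=\lceil\sqrt n\rceil$ locations. Let $I$ index $N$ of these, so that $\Delta(I)\le Cn^{-H/(2d)}$. Define $u$ by $2N\Pb(u)=L/4$. Since $1\le L\le n^{1/4}$, we have $u^2\asymp\log n$. The hyperrectangle imposes $|x_i|\le\tau u$ for $i\in I$ and no other constraints.

Put $s=1/(Lu)$ and fix $i_0\in I$. As $s^2n^{H/d}\ge\kappa n^{H/(2d)}/\log n$, for large $n$ we have
\[
\Pr\bigl(\max_{i\in I}|f_i|\le\tau s\bigr)\ge\Pr(|f_{i_0}|\le\tau s/2)-2Ne^{-\kappa s^2n^{H/d}}\ge\kappa s .
\]
Given any $f$ in this event, the constraints are independent. By (F3), each fails with probability at most
\[
2\Pb(u-s)\le2\Pb(u)e^{2/L}\le(L/4+1)/N .
\]
Using $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$, together with $L^2\le N$, we obtain
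\[
P\ge\kappa e^{-L/4}/(Lu).
\]
Because $L\ge\log\log n$, we have $u\le Ce^{L/2}$, and so $P\ge e^{-L}$ for large $n$.

Under any Vecchia approximation of size $m$, each constraint holds with conditional probability at most $1-2\Pb(\tau u/l_*)$ given the earlier variables. This is because a centered interval has the most mass at zero mean and smallest variance. By (F3) and \eqref{eq:lstar},
\[
\Pb(\tau u/l_*)\ge\Pb(u)\,e^{u^2(1-\tau^2/l_*^2)/2}\ge\Pb(u)\bigl(1+\kappa(\log n)/m\bigr).
\]
Thus $P_V\le\exp\{-L/4-\kappa L(\log n)/m\}$, and
\[
P_V/P\le CLu\,e^{-\kappa L(\log n)/m}.
\]
This is at most $1/2$ when $m$ is at most a small multiple of $L\log n/\log(L\log n)$. \qed

\subsection{Proof of Proposition~\ref{prp:const}}

Rescale to $\bS=\mathbf I+\mathbf 1\mathbf 1^\top$, and put $\alpha=1+2/m\in(1,3]$. By (F3), uniformly in $m$ and $u\ge0$,
\begin{equation}\label{eq:mills}
\Pb(\sqrt\alpha\,u)\asymp\Pb(u)^\alpha(1+u)^{2/m}.
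\end{equation}

\emph{Upper bound.} If $|c(i)|=k$, then $\mu_i=(k+1)^{-1}\sum_{j\in c(i)}\tilde x_j$ and $l_i^2=(k+2)/(k+1)$. We claim that all variances under $\bS_V$ are at most $2$ and all off-diagonal entries are at most $1$. If this holds for the indices before $i$, then
\[
\Var(\mu_i)\le\frac{2k+k(k-1)}{(k+1)^2}=\frac{k}{k+1}.
\]
Hence $\Var(\tilde x_i)\le2$. Also, $\Cov(\tilde x_i,\tilde x_j)=\Cov(\mu_i,\tilde x_j)\le1$ for $j<i$, which proves the claim by induction. It follows that $\Var(\mu_i/l_i)\le k/(k+2)\le1/\alpha$.

Let $S_k=\Pr(\tilde x_1\le0,\dots,\tilde x_k\le0)$. For $j\ge4$, define $u_j\ge0$ by $\Pb(u_j)=8\cdot2^{-j}$, and put $q_j=\Pb(\sqrt\alpha\,u_j)$. If $2^{j+1}\le n$, applying Lemma~\ref{lem:surv} $2^j$ times with $b=0$ gives
\[
S_{2^{j+1}}\le q_j+e^{-8}S_{2^j}.
\]
By \eqref{eq:mills}, $q_j\asymp Q_j:=2^{-\alpha j}j^{1/m}$. Since $Q_j\le8Q_{j+1}$ and $8e^{-8}<1/2$, induction on $j$ shows that $S_{2^j}\le CQ_j$ with an absolute constant. As $S_k$ is nonincreasing in $k$, we get $S_n\le Cn^{-\alpha}(\log n)^{1/m}$. The cases $n<16$ are covered by enlarging $C$.

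\emph{Lower bound.} With the FIC sets, $\tilde x_1,\dots,\tilde x_m$ have their exact distribution. Let $\bar x$ be their average. All later variables share the conditional mean $\mu=m\bar x/(m+1)$ and the conditional variance $l^2=(m+2)/(m+1)$, and $\Var(\mu/l)=1/\alpha$.

Define $u$ by $\Pb(u)=1/(2n)$, and condition on a value $\mu\le-lu$. For $i>m$, the conditional probability of $\tilde x_i>0$ is at most $\Pb(u)$. The same holds for $i\le m$, because $\bar x\le-u$ and $\tilde x_i-\bar x$ is independent of $\bar x$ with variance at most $1$. A union bound and \eqref{eq:mills} give
\[
S_n\ge\tfrac12\Pb(\sqrt\alpha\,u)\asymp n^{-\alpha}(\log n)^{1/m}.
\]

Finally, we verify the remark about $c(i)=\{i-1\}$. The $N=\lceil n/2\rceil$ variables with odd indices form a stationary autoregression with coefficient $1/4$, whose correlation matrix has eigenvalues in $[3/5,5/3]$. After standardization, their density is at most $(5/3)^N$ times that of $\normal(\mathbf 0,\frac53\mathbf I)$. Therefore $S_n\le(5/6)^N$. \qed

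\end{document}
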